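\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{note}[theorem]{Note}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\F}{\mathbb F}

\title{When good clusterings are hard to find:\\ sharp thresholds at $\sqrt2$ and $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition of a metric space is a $\gamma$-clustering if every point is, on average, $\gamma$ times closer to its own part than to any other part. Daniely, Linial and Saks argued that clustering is easy whenever a good clustering exists. They proved this for every $\gamma>1$, provided that each cluster holds a constant fraction of the data, and asked about an algorithm that depends only on the number $k$ of clusters.

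We determine when such an algorithm exists, for every $\gamma$ other than two critical values. If $\gamma>2$, a metric space has at most $k^{O(k)}$ $\gamma$-clusterings with $k$ parts, regardless of its size $n$, and they can be listed in time $k^{O(k)}n^3$. If $\sqrt2<\gamma<2$, they can be listed in polynomial time for each fixed $k$, but the problem is $W[1]$-hard. If $1<\gamma<\sqrt2$, then under the Exponential Time Hypothesis the complexity is $n^{\Theta(\log n)}$, already for two clusters. This last regime does not occur in Euclidean space or in $\ell_1$.
\end{abstract}

\section{Introduction}
Most formulations of clustering are $NP$-hard, and yet data is clustered successfully every day. Daniely, Linial and Saks \cite{DLS} offered an explanation: the hard inputs are those that have no meaningful partition in the first place. To make this a mathematical statement, they defined a good clustering directly, with no objective function. Their main theorem finds all good clusterings in polynomial time, for any fixed margin of separation.

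That theorem needs every cluster to contain a fixed fraction $\alpha$ of the points, and the exponent of its running time grows with $1/\alpha$. The assumption is what lets a small random sample meet every cluster. It has little to do with the quality of the partition. A rare cell type or a small ring of fraudulent accounts may be very well separated from the rest of the data, and may be the reason for clustering it at all.

The third open question in \cite{DLS} addresses this point. It asks whether a good clustering is always determined by a constant number of representatives per cluster. The stated purpose is a deterministic algorithm whose cost depends on the number of clusters and not on $\alpha$. We answer both the structural question and the algorithmic one. The answers differ: efficient algorithms exist well below the margin at which small sets of representatives cease to exist. However, they do not exist for every margin.

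\subsection{Good Clusterings without a Balance Assumption}
Let $(X,d)$ be a metric space with $n$ points. For a nonempty set or multiset $A$, put
$$\Delta(x,A)=\frac1{|A|}\sum_{z\in A}d(x,z).$$
Let $\gamma>1$. A partition of $X$ into $k\ge2$ nonempty parts $C_1,\ldots,C_k$ is a {\bf $\gamma$-clustering} if
$$\Delta(x,C_j)\ge\gamma\cdot\Delta(x,C_i)\qquad\text{whenever }x\in C_i\text{ and }j\ne i.$$
This is the $(\alpha,\gamma)$-clustering of \cite{DLS}, under the uniform distribution, with the condition $|C_i|\ge\alpha n$ removed.

Throughout, $\gamma$ is fixed, and implied constants may depend on it. In computational statements the margins are rational and time is measured in arithmetic operations. ETH denotes the Exponential Time Hypothesis \cite{IPZ}.

\begin{theorem}\label{th:alg}
There is a deterministic algorithm that, given $X$ and $k$, lists all $\gamma$-clusterings of $X$ with $k$ parts. Its running time is
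\begin{enumerate}
\item $k^{O(k)}n^3$ if $\gamma>2$,
\item $n^{O(k\log k)}$ if $\gamma>\sqrt2$,
\item $n^{O(k\log n)}$ for every $\gamma>1$.
\end{enumerate}
\end{theorem}
The third bound is implicit in \cite{DLS}. The first two are our main results, and neither threshold can be lowered. In fact, just below each threshold it is hard to obtain any fixed margin at all. For $1<\gamma_0\le\gamma_1$, let GAP$(\gamma_0,\gamma_1)$ be the problem of distinguishing spaces that have a $\gamma_1$-clustering with $k$ parts from spaces that have no $\gamma_0$-clustering with $k$ parts.

\begin{theorem}\label{th:hard}
Assume ETH in parts 1 and 2.
\begin{enumerate}
\item For $1<\gamma<\sqrt2$ and fixed $k\ge2$, the existence of a $\gamma$-clustering with $k$ parts cannot be decided in time $n^{o(\log n)}$.
\item For $\gamma_1<\sqrt2$ and fixed $k\ge2$, {\rm GAP}$(\gamma_0,\gamma_1)$ requires time $n^{(\log n)^{1-o(1)}}$.
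\item For $\gamma_1<2$, {\rm GAP}$(\gamma_0,\gamma_1)$ is $W[1]$-hard with parameter $k$.
\end{enumerate}
\end{theorem}

The same thresholds appear with no complexity assumption. Let $N_\gamma(n,k)$ be the largest number of $\gamma$-clusterings with $k$ parts in a space of at most $n$ points.

\begin{theorem}\label{th:count}
If $\gamma>2$, then $N_\gamma(n,k)\le k^{O(k)}$ for all $n$. For fixed $k\ge2$ and $n\to\infty$,
$$\begin{array}{ll}
\Omega_k(n^{k-1})\le N_\gamma(n,k)\le n^{O(k\log k)}&\quad\text{if }\sqrt2<\gamma<2,\\[3pt]
N_\gamma(n,k)=n^{\Theta_k(\log n)}&\quad\text{if }1<\gamma<\sqrt2.
\end{array}$$
\end{theorem}

Finally, say that nonempty multisets $S_i\subseteq C_i$ {\bf represent} a clustering if $\Delta(x,S_i)<\Delta(x,S_j)$ whenever $x\in C_i$ and $j\ne i$. A metric has {\em negative type} if $d(x,y)=\|\varphi(x)-\varphi(y)\|^2$ for some map $\varphi$ into a Hilbert space. Euclidean and $\ell_1$ metrics of every dimension have negative type \cite{DL}.

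\begin{theorem}\label{th:reps}
For $\gamma>3$, every $\gamma$-clustering is represented by one point per cluster. For $1<\gamma<3$, the worst case requires $\Theta(\log n)$ points per cluster, even with two clusters of equal size. In metrics of negative type, $O(1)$ points per cluster suffice for every $\gamma>1$, and all $\gamma$-clusterings with $k$ parts can be listed in time $n^{O(k)}$.
\end{theorem}

\subsection{An overview}
The difficulty with small clusters is not only that a sample misses them. We can afford to guess a few points from each cluster, and Section \ref{sec:basic} shows that this classifies most of every cluster correctly. But one percent of a huge cluster can outnumber a tiny cluster many times over. These intruders must be removed almost without exception.

Section \ref{sec:poly} removes them when $\gamma>\sqrt2$. Suppose that the clusters larger than $C$ are approximately known. A member of $C$ prefers $C$ to them by a factor $\gamma$, and an intruder has the opposite preference by a factor $\gamma$. The two are therefore separated by $\gamma^2$. We estimate distances to the unknown part of $C$ through one well-chosen point. The estimate never admits an intruder, and for many members of $C$ it loses little more than a factor $2$. So progress is possible when $\gamma^2>2$.

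Section \ref{sec:fpt} uses a different method. For $\gamma>2$, any misclassified point reveals a constant fraction of its cluster that we have not seen. Hence $O(k)$ such points determine the clustering. The main lemma shows how to locate one without knowing the clustering.

Section \ref{sec:lower} gives the matching constructions. Below $\sqrt2$ we build a space whose good bipartitions correspond exactly to the Lagrangian subspaces of a symplectic space that avoid a prescribed set. Section \ref{sec:conclusion} discusses earlier work and what remains open.

\section{Clustering by Representatives -- $\gamma$ is above $1$}\label{sec:basic}
In this section and the next two, $C_1,\ldots,C_k$ is a $\gamma$-clustering of $X$. Let $D_{ij}$ be the average distance between a point of $C_i$ and a point of $C_j$, and write
$$a_i(x)=\Delta(x,C_i),\qquad \rho_i=\min_{j\ne i}D_{ij},\qquad \Lambda=\frac{2(\gamma+1)}{(\gamma-1)^2}.$$
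A {\em medoid} of a set $U$ is a point $w\in U$ that minimizes $\Delta(w,U)$. Parts 1 and 2 of the following lemma are from \cite[Lemma 2.2]{DLS}.

\begin{lemma}\label{lem:dist}
Let $x,x'\in C_i$ and $y\in C_j$, where $j\ne i$. Then
\begin{enumerate}
\item $d(x,y)\ge(1-\frac1\gamma)a_j(x)\ge(\gamma-1)a_i(x)$.
\item $d(x,x')\le\frac2{\gamma-1}a_j(x)$.
\item $a_i(x)\le\frac{\rho_i}{\gamma-1}$ and $\diam C_i\le\frac{2\rho_i}{\gamma-1}$.
\item $a_j(x)\ge\frac\gamma{\gamma+1}D_{ij}\ge\frac12\max(\rho_i,\rho_j)$.
\item $\diam C_i\le\Lambda\cdot d(x,y)$.
\end{enumerate}
\end{lemma}
{\bf Proof.} We have $a_j(y)\le a_i(y)/\gamma\le(d(x,y)+a_j(x)/\gamma)/\gamma$. Substituting this in $d(x,y)\ge a_j(x)-a_j(y)$ gives part 1. Part 2 follows from
$$\gamma\, d(x,x')\le\gamma(a_i(x)+a_i(x'))\le a_j(x)+a_j(x')\le2a_j(x)+d(x,x').$$
Part 3 follows from $\gamma a_i(x)\le a_j(x)\le a_i(x)+D_{ij}$, which holds for every $j\ne i$. Part 4 follows from $D_{ij}\le a_i(x)+a_j(x)$. Parts 1 and 4 give $d(x,y)\ge\frac{\gamma-1}{\gamma+1}\rho_i$, and with part 3 this gives part 5. $\square$

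\begin{lemma}\label{lem:perturb}
If $A,T$ are nonempty and their symmetric difference satisfies $|A\oplus T|\le\delta|A|$, then $|\Delta(x,A)-\Delta(x,T)|\le\delta\cdot\diam(A\cup T)$ for every $x\in X$.
\end{lemma}
{\bf Proof.} The uniform distributions on $A$ and $T$ are at total variation distance $1-|A\cap T|/\max(|A|,|T|)\le\delta$. On $A\cup T$, the function $d(x,\cdot)$ varies by at most $\diam(A\cup T)$. $\square$

Call $T$ an {\bf $\epsilon$-proxy} for $C_j$ if $|\Delta(x,T)-a_j(x)|\le\epsilon\rho_j/2$ for every $x\in X$. By Lemma \ref{lem:dist}(4), such a set satisfies
\begin{align}
\Delta(x,T)&\ge(1-\epsilon)\,a_j(x)&&\text{for }x\notin C_j,\label{eq:out}\\
\Delta(y,T)&\le(1/\gamma+\epsilon)\,a_l(y)&&\text{for }y\in C_j,\ l\ne j.\label{eq:in}
\end{align}

The next lemma is the sampling argument of \cite{DLS}, applied inside each cluster so that $\alpha$ plays no role.

\begin{lemma}\label{lem:sample}
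Let $0<\delta<1$ and $m=\lceil2\Lambda^2\ln(k^2/\delta)\rceil$. There are multisets $S_i\subseteq C_i$ of size $m$ such that the disjoint sets $V_i=\{x:\forall j\ne i,\ \Delta(x,S_i)<\Delta(x,S_j)\}$ satisfy
$$\sum_{i=1}^k\frac{|C_i\setminus V_i|}{|C_i|}\le\delta.$$
\end{lemma}
{\bf Proof.} Draw the points of each $S_i$ independently and uniformly from $C_i$. Fix $x\in C_i$ and $j\ne i$. For random $s\in C_i$ and $s'\in C_j$, the variable $d(x,s')-d(x,s)$ has mean at least $\frac{\gamma-1}{\gamma+1}D_{ij}$ and lies in an interval of length $\frac4{\gamma-1}D_{ij}$, by Lemma \ref{lem:dist}(3,4). By Hoeffding's inequality, $\Delta(x,S_j)\le\Delta(x,S_i)$ has probability at most $e^{-m/(2\Lambda^2)}\le\delta/k^2$. So the expectation of the sum is at most $\delta$. $\square$

\subsection*{Algorithmic Aspects}
With $\delta=1/(n+1)$, Lemma \ref{lem:sample} forces $V_i=C_i$ for all $i$. Thus $O(\log n)$ representatives per cluster always suffice. Whether a partition is a $\gamma$-clustering can be tested in time $O(n^2)$, so trying all choices of representatives proves part 3 of Theorem \ref{th:alg}. The rest of Theorem \ref{th:reps} is proved in the appendix. It shows that in general metrics this method cannot give polynomial time for any $\gamma<3$.

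\section{Clustering in Polynomial Time -- $\gamma$ is above $\sqrt2$}\label{sec:poly}
The following lemma recovers most of a hidden set $A$, with no false positives, however small $A$ is compared with the ambient space.

\begin{lemma}\label{lem:peel}
Let $\lambda>2$ and $\theta=\frac{\lambda-2}{\lambda-1}$. Given a metric space $Y$ with at most $n$ points, a function $t:Y\to[0,\infty)$ and an integer $s\ge1$, we can compute in time $n^{O(s)}$ a family of subsets of $Y$ with the following property. Suppose that a nonempty $A\subseteq Y$ satisfies
\begin{itemize}
\item $\Delta(y,A)>\lambda t(y)$ for every $y\in Y\setminus A$,
\item $\Delta(x,A)\le t(x)$ for all but $b$ exceptional points $x\in A$.
\end{itemize}
Then the family contains a set $K\subseteq A$ with $|A\setminus K|\le(1-\theta)^s|A|+b/\theta$.
\end{lemma}
{\bf Proof.} Start with $K=\emptyset$ and perform the following step $s$ times, stopping if $K=A$. Let $U=A\setminus K$, let $w$ be a medoid of $U$, and let $\mu=\Delta(w,U)$. Define
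$$H(y)=\sum_{z\in K}d(y,z)+|U|\,\bigl(d(y,w)+\mu\bigr),\qquad P=\{y\in Y:H(y)\le\lambda|A|\,t(y)\},$$
and replace $K$ by $K\cup P$.

By the triangle inequality, $H(y)\ge|A|\Delta(y,A)$ for every $y$. Hence $P\subseteq A$, and $K$ remains a subset of $A$.

By Markov's inequality, at least $\theta|U|$ points $x\in U$ satisfy $d(x,w)\le(\lambda-1)\mu$. Since $w$ is a medoid, $\mu\le\Delta(x,U)$. So for each of these points
$$H(x)\le\sum_{z\in K}d(x,z)+\lambda|U|\Delta(x,U)\le\lambda|A|\Delta(x,A),$$
and $x\in P$ unless $x$ is exceptional. The new $U$ therefore has at most $(1-\theta)|U|+b$ points. After $s$ steps we get the stated bound.

It remains to enumerate the possible runs without knowing $A$. There are at most $n$ choices for $|A|$. In each step we know $K$, and hence $|U|$, and there are at most $n$ choices for $w$. The function $H-\lambda|A|t$ is then known up to an additive constant. The set $P$ is one of its at most $n+1$ sublevel sets. $\square$

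\subsection*{Algorithmic Aspects}
We prove part 2 of Theorem \ref{th:alg}. Fix rationals $g\in(\sqrt2,\gamma)$ and $\epsilon>0$ with $1-\epsilon>g(1/\gamma+\epsilon)$. If $T_i,T_j$ are $\epsilon$-proxies for distinct clusters $C_i,C_j$, then (\ref{eq:out}) and (\ref{eq:in}) give
\begin{equation}\label{eq:g}
\Delta(x,T_j)>g\cdot\Delta(x,T_i)\qquad\text{for every }x\in C_i.
\end{equation}
Thus $\epsilon$-proxies for all the clusters determine the clustering exactly. We construct them in order of decreasing cluster size, so assume $|C_1|\ge\cdots\ge|C_k|$. Let $\lambda=g^2$, let $\theta$ be as in Lemma \ref{lem:peel}, put $\delta=\theta\epsilon/80$, and fix $s$ with $(1-\theta)^s\le\epsilon/80$.

Take $V_1,\ldots,V_k$ from Lemma \ref{lem:sample}. Pick a point of $C_i$, and let $B_i$ be the smallest closed ball around it that contains $C_i$. Then $\diam B_i\le4\rho_i/(\gamma-1)\le10\rho_i$. By Lemma \ref{lem:perturb},
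\begin{equation}\label{eq:proxy}
\text{every }T\subseteq B_i\text{ with }|T\oplus C_i|\le\tfrac\epsilon{20}|C_i|\text{ is an $\epsilon$-proxy for }C_i.
\end{equation}
Put
$$Y_i=V_i\cap B_i,\qquad A_i=Y_i\setminus(C_1\cup\cdots\cup C_{i-1}).$$
The set $A_i\oplus C_i$ is contained in $\bigcup_{j\ge i}(C_j\setminus V_j)$. Since $|C_j|\le|C_i|$ for $j\ge i$, it has at most $\delta|C_i|$ points. In particular, $A_i$ is an $\epsilon$-proxy for $C_i$.

Let $K_1=Y_1=A_1$. Suppose that $i>1$ and that $\epsilon$-proxies $K_1,\ldots,K_{i-1}$ have been found. Define
$$t(y)=\frac1g\min_{j<i}\Delta(y,K_j).$$
For $x\in A_i\cap C_i$, inequality (\ref{eq:g}) gives $\Delta(x,A_i)\le t(x)$. A point $y\in Y_i\setminus A_i$ lies in some $C_j$ with $j<i$, and (\ref{eq:g}) gives
$$\Delta(y,A_i)>g\cdot\Delta(y,K_j)\ge g^2\,t(y).$$
So Lemma \ref{lem:peel} applies to $A_i\subseteq Y_i$ with $b\le\delta|C_i|$. As $|A_i|\le2|C_i|$, the family it produces contains a set $K_i\subseteq A_i$ with
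$$|K_i\oplus C_i|\le\left(\delta+\frac{2\epsilon}{80}+\frac\delta\theta\right)|C_i|\le\frac\epsilon{20}|C_i|.$$
By (\ref{eq:proxy}), $K_i$ is an $\epsilon$-proxy for $C_i$.

The algorithm tries all $n^{O(k\log k)}$ choices of the multisets in Lemma \ref{lem:sample} and all $n^{O(k)}$ choices of the balls $B_i$. These determine $Y_1,\ldots,Y_k$. For $i=2,\ldots,k$ it then tries all $n^{O(1)}$ nonempty candidates for $K_i$. Finally it assigns each $x$ to an index that minimizes $\Delta(x,K_i)$, and tests the resulting partition. Every $\gamma$-clustering with $k$ parts appears on some branch, and the total time is $n^{O(k\log k)}$. $\square$

\section{Clustering in Fixed-Parameter Time -- $\gamma$ is above $2$}\label{sec:fpt}
In this section $\gamma>2$, so that $\Lambda\le6$ and $\diam C_i\le2\rho_i$. We reset our constants to
$$\theta=\frac{\gamma-2}{2\gamma-2},\qquad\epsilon=\frac{\gamma-2}{4\gamma},\qquad\delta=\frac\epsilon{32}.$$
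Let $R(x)$ be the distance from $x$ to the nearest point outside its cluster, and let $B(x,r)$ denote an open ball. We first show that one point reveals a constant fraction of its cluster, at the price of $O(k)$ guesses.

\begin{lemma}\label{lem:ball}
From $X$, $k$ and $x$ alone we can compute a list of $O(k)$ radii with the following property. If $x\in C_i$, then some listed $r\le R(x)$ satisfies $B(x,r)\subseteq C_i$ and $|B(x,r)|\ge\theta|C_i|$.
\end{lemma}
{\bf Proof.} Let $\sigma=\gamma/2>1$. Let $u_1$ be the largest distance from $x$, and let $u_{p+1}$ be the largest positive distance from $x$ below $u_p/\sigma$, as long as there is one. List $u_p/\sigma$ for $p\le k(1+\log_\sigma7)$.

For some $p$ we have $u_p/\sigma\le R(x)\le u_p$. By Lemma \ref{lem:dist}(5), the distances from $x$ to any other cluster are within a factor $7$ of each other, and its distances to $C_i$ are at most $6R(x)$. So $u_1,\ldots,u_p$ lie in $k$ intervals of the form $[u,7u]$, and $r=u_p/\sigma$ is listed. Since $r\le R(x)$, the ball is contained in $C_i$. By Lemma \ref{lem:dist}(1), $r\ge R(x)/\sigma\ge(\gamma-1)a_i(x)/\sigma$. By Markov's inequality, the ball misses at most a fraction $\sigma/(\gamma-1)=1-\theta$ of $C_i$. $\square$

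A {\bf state} is a sequence of disjoint, possibly empty sets $K_1,\ldots,K_k$. It is {\em consistent} if $K_i\subseteq C_i$ for all $i$. Let $h(y)$ be the distance from $y$ to the nearest point of $\bigcup_iK_i$. The {\bf cell} $V_i$ consists of the points for which this nearest point lies in $K_i$, with ties broken in a fixed way. Thus $K_i\subseteq V_i$, and $V_i$ is empty if $K_i$ is.

A point is {\bf misplaced} if it lies in $V_i\setminus C_i$ for some $i$. A point $y$ is {\bf fresh} if $h(y)\ge R(y)$. In a consistent state, every misplaced point is fresh. In the empty state $h=\infty$, and all points are fresh.

The main lemma says that misplaced points are either common in some cell or present in a short list.

\begin{lemma}\label{lem:witness}
From $X$ and a nonempty state we can compute, in time $O(k^2n^2)$, a nonempty set $Z$ of $O(k^2)$ points with the following property. If the state is consistent and $(V_1,\ldots,V_k)\ne(C_1,\ldots,C_k)$, then either $Z$ contains a misplaced point or $|V_i\setminus C_i|>\frac\delta k|V_i|$ for some $i$.
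\end{lemma}
{\bf Proof.} For nonempty cells write $f_i(x)=\Delta(x,V_i)$. Put the following points in $Z$, whenever they exist.
\begin{itemize}
\item[(a)] For each $i$, two points of $V_i$, possibly equal, at distance $\diam V_i$.
\item[(b)] For each $j\ne l$, one pair $y\in V_j$, $y'\in V_l$ with $d(y,y')\le\frac12(f_j(y)+f_l(y'))$.
\item[(c)] For each $i\ne j$, one point that maximizes $f_j$ on $\{y\in V_j:f_i(y)\le2f_j(y)\}$. If $V_i$ is empty, maximize over all of $V_j$.
\end{itemize}
Suppose that the hypotheses hold and both conclusions fail. Then for every $l$ we have $|V_l|\le2|C_l|$, and so
\begin{equation}\label{eq:pure}
|V_l\setminus C_l|\le\frac{2\delta}k|C_l|.
\end{equation}
By (a), each nonempty cell has $\diam V_l\le\diam C_l\le2\rho_l$. It meets $C_l$, so $\diam(V_l\cup C_l)\le4\rho_l$.

Call $j$ {\em complete} if $|C_j\setminus V_j|\le2\delta|C_j|$. In that case $|V_j\oplus C_j|\le4\delta|C_j|$, and Lemma \ref{lem:perturb} gives $|f_j-a_j|\le16\delta\rho_j$. So $V_j$ is an $\epsilon$-proxy for $C_j$.

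If some index is incomplete, let $i$ be an incomplete index with $|C_i|$ largest. Otherwise, let $i$ be any index with $C_i\not\subseteq V_i$. Split $C_i$ into three sets: $T=C_i\cap V_i$, the set $U$ of its points in other cells of complete index, and the remainder $L$. By (\ref{eq:pure}) and the choice of $i$,
$$|L|\le2\delta|C_i|.$$
Moreover, $U\ne\emptyset$. Indeed, in the first case $|U|+|L|>2\delta|C_i|$, and in the second case $L=\emptyset$.

\medskip\noindent{\em Case 1: $U$ meets two cells $V_j$ and $V_l$.} Take $x\in U\cap V_j$ and $x'\in U\cap V_l$. By (\ref{eq:out}),
$$d(x,x')\le a_i(x)+a_i(x')\le\frac{a_j(x)+a_l(x')}\gamma\le\frac{f_j(x)+f_l(x')}{\gamma(1-\epsilon)}\le\frac{f_j(x)+f_l(x')}2.$$
So rule (b) put a pair $y,y'$ in $Z$ for these indices. Neither point is misplaced, so $y\in C_j$ and $y'\in C_l$. By Lemma \ref{lem:dist}(1) and (\ref{eq:in}),
$$d(y,y')\ge(1-1/\gamma)a_l(y)>(1/\gamma+\epsilon)a_l(y)\ge f_j(y).$$
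By symmetry $d(y,y')>f_l(y')$, which contradicts (b).

\medskip\noindent{\em Case 2: $U$ lies in one cell $V_j$.} We claim that every $x\in U$ takes part in the maximization in rule (c). This is clear if $V_i$ is empty. Otherwise Lemma \ref{lem:perturb}, applied to $T\subseteq V_i$, gives
\begin{equation}\label{eq:T}
|\Delta(z,T)-f_i(z)|\le2\delta\rho_i\qquad\text{for every }z\in X.
\end{equation}
By Lemma \ref{lem:dist}(2,4), the inequality $\frac2{\gamma-1}\le2-8\epsilon$, and (\ref{eq:out}),
$$f_i(x)\le\left(\frac2{\gamma-1}+4\delta\right)a_j(x)\le2(1-\epsilon)a_j(x)\le2f_j(x),$$
as claimed. Let $y$ be the point chosen by (c). It is not misplaced, so $y\in C_j$. By its maximality, every $x\in U$ satisfies
$$d(y,x)\le f_j(y)+f_j(x)\le2f_j(y).$$
If $T\ne\emptyset$, the constraint in (c) and (\ref{eq:T}) give $\Delta(y,T)\le2f_j(y)+2\delta\rho_i$. In either event, $\Delta(y,T\cup U)\le2f_j(y)+2\delta\rho_i$. Adding $L$ changes this average by at most $4\delta\rho_i$, by Lemma \ref{lem:perturb}. Now (\ref{eq:in}) and Lemma \ref{lem:dist}(4) give
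$$a_i(y)\le2f_j(y)+6\delta\rho_i\le\left(\frac2\gamma+2\epsilon+12\delta\right)a_i(y).$$
This is impossible, because $2/\gamma=1-4\epsilon$ and $a_i(y)>0$. $\square$

To {\bf extend} a state, choose a point $y$, an index $i$ and a radius $r$ from the list of $y$, and add $B(y,r)$ to $K_i$. We abandon the attempt if the sets are no longer disjoint. An extension of a consistent state is {\em correct} if $y$ is fresh, $y\in C_i$, and $r$ is as in Lemma \ref{lem:ball}.

A correct extension preserves consistency. It adds at least $\theta|C_i|$ new points to $K_i$, since $r\le R(y)\le h(y)$. So at most $k/\theta$ correct extensions can follow one another. On the other hand, one is available as long as some point is misplaced.

\begin{proposition}\label{prop:bounded}
If $\gamma>2$, then $N_\gamma(n,k)\le k^{O(k)}$.
\end{proposition}
{\bf Proof.} Perform $\lfloor k/\theta\rfloor$ random extensions, starting from the empty state. In the first, let $y$ be any fixed point. In each later one, toss a fair coin, and choose $y$ either uniformly from $Z$ or uniformly from a uniformly chosen nonempty cell. Choose the index and the radius uniformly.

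Fix a $\gamma$-clustering. Suppose that the extensions so far were correct and that the cells are not yet its clusters. By Lemma \ref{lem:witness}, the next $y$ is fresh with probability $\Omega(k^{-2})$. So the next extension is correct with probability at least $ck^{-4}$, where $c=c(\gamma)>0$. Hence the clustering occurs as the partition into cells, at some time, with probability at least $(ck^{-4})^{k/\theta}$. A run visits at most $k/\theta$ partitions. Summing over all clusterings, their number is at most $(k/\theta)(k^4/c)^{k/\theta}$. $\square$

\begin{note}
For $2<\gamma\le3$, the bound is optimal up to the constant in the exponent. Each of the $k!$ perfect matchings of the graph $K_{k,k}$ is a $3$-clustering of its shortest-path metric.
\end{note}

\subsection*{Algorithmic Aspects}
To prove part 1 of Theorem \ref{th:alg}, we remove the random choice inside a cell. For an index $i$ and $z\in X$, let
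$$Q_{i,z}=\{y\in V_i:d(y,z)<h(y)\}.$$
If the state is consistent and $z\notin C_i$, then every $y\in Q_{i,z}$ is fresh. Indeed, either $y$ is misplaced, or $y\in C_i$ and $R(y)\le d(y,z)<h(y)$.

Suppose that $|V_i\setminus C_i|>\frac\delta k|V_i|$. Then $M=V_i\cap C_l$ has at least $\delta|V_i|/k^2$ points for some $l\ne i$. Each $y\in M$ is fresh, so by Lemma \ref{lem:ball} it lies in $Q_{i,z}$ for at least $\theta|C_l|$ points $z\in C_l$. By averaging, some $z\in C_l$ has
$$|Q_{i,z}|\ge\theta\delta|V_i|/k^2.$$
For each nonempty cell there are at most $n$ sets $Q_{i,z}$ this large. The greedy algorithm hits all of them with $O(k^2\log n)$ points. Together with $Z$, these hitting sets form a list of $O(k^3\log n)$ points that contains a fresh point, unless the cells are already the clusters.

Explore all sequences of at most $k/\theta$ extensions that use these lists, and test the partition into cells at each node. The search tree has $(k\log n)^{O(k)}$ nodes, and each takes time $k^{O(1)}n^2\log n$. Since $(\ln n)^m\le m!\,n$ for every integer $m\ge0$, the total time is $k^{O(k)}n^3$. $\square$

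\section{Clustering below the Thresholds}\label{sec:lower}
Our examples are disjoint unions of {\bf clouds}, many of which are single points. Distinct points in the same cloud are at a small distance $\eta$. The distance between points of different clouds depends only on the two clouds, and lies in $[1,2]$. Every such distance function is a metric.

\begin{lemma}\label{lem:cloud}
If $\eta<1/\Lambda$, then no $\gamma$-clustering with $k$ parts splits a cloud of more than $k\gamma/(\gamma-1)$ points.
\end{lemma}
{\bf Proof.} Suppose that it does. By Lemma \ref{lem:dist}(5), every part that meets the cloud has diameter less than $1$, and so lies inside it. One of these parts has $p>\gamma/(\gamma-1)$ points. Its members are at average distance $\eta(1-1/p)>\eta/\gamma$ from their own part and $\eta$ from another, a contradiction. $\square$

Each construction has an accuracy parameter $\delta\le1/4$, and we take $\eta<\min(\delta,1/\Lambda)$. One cloud $O$, the {\bf hub}, is large enough for Lemma \ref{lem:cloud} and satisfies $|O|\ge2|X\setminus O|/\delta$. By Lemma \ref{lem:perturb}, every $B\supseteq O$ satisfies
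\begin{equation}\label{eq:hub}
|\Delta(x,B)-d(x,O)|\le\delta\qquad\text{for }x\notin O.
\end{equation}
Hub points are at average distance at most $2\delta$ from $B$ and at least $1$ from any set disjoint from $B$. So they never violate a margin $\gamma\le2$.

For a first example, let $\gamma<2$ and take $m$ points at distance $2$ from each other and $1$ from the hub. If $\gamma(1+\delta)\le2$, then any $k-1$ of them, as singletons, form a $\gamma$-clustering together with the rest of the space. Hence $N_\gamma(n,k)=\Omega_k(n^{k-1})$.

Now let $1<\gamma<\sqrt2$. Fix $\delta>0$ and a prime $q\ge7$ such that
\begin{equation}\label{eq:const}
\gamma(1-\delta)>1+6\delta,\qquad\gamma(\gamma+2\delta)\le2-1/q.
\end{equation}
For $r\ge1/\delta$, equip $W=\F_q^r\times\F_q^r$ with the form $\omega((u,a),(v,b))=u\cdot b-a\cdot v$. Write $A^\perp=\{y:\forall x\in A,\ \omega(x,y)=0\}$. A subspace $A$ is {\em Lagrangian} if $A=A^\perp$, in which case it has dimension $r$.

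Let $F\subseteq W$ be any set of {\em forbidden} vectors. The space $X_F$ consists of $W$ and a hub. Distinct $x,y\in W$ are at distance $1$ if $\omega(x,y)=0$, and at distance $2$ otherwise. Forbidden vectors are at distance $1$ from the hub, and the other vectors are at distance $\gamma+\delta$ from it.

\begin{proposition}\label{prop:lagr}
The $\gamma$-clusterings of $X_F$ with two parts are exactly the partitions $\{A,X_F\setminus A\}$ in which $A$ is a Lagrangian subspace disjoint from $F$.
\end{proposition}
{\bf Proof.} Let $A$ be such a subspace and $B$ its complement. For $x\in A$ we have $\Delta(x,A)\le1$, and $\Delta(x,B)\ge\gamma$ by (\ref{eq:hub}). For $y\in W\setminus A$, the functional $\omega(\cdot,y)$ is nonzero on $A$. So
$$\Delta(y,A)=2-1/q\ge\gamma(\gamma+2\delta)\ge\gamma\Delta(y,B).$$

Conversely, let $\{A,B\}$ be a $\gamma$-clustering. By Lemma \ref{lem:cloud} we may assume $O\subseteq B$. For $y\in W$, let $p(y)$ be the fraction of $x\in A$ with $\omega(x,y)\ne0$. If $y\notin A$, then $1+p(y)=\Delta(y,A)\ge\gamma(1-\delta)$. By (\ref{eq:const}),
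\begin{equation}\label{eq:closed}
p(y)\le6\delta\quad\Longrightarrow\quad y\in A.
\end{equation}
In particular $A^\perp\subseteq A$. Thus $|A|\ge q^{2r-|A|}$, which forces $|A|\ge r\ge1/\delta$. So for $x\in A$,
$$1+p(x)-\delta\le1+p(x)-\frac1{|A|}=\Delta(x,A)\le\frac{d(x,O)+\delta}\gamma.$$
By (\ref{eq:const}), this rules out $x\in F$. It also gives $p(x)\le3\delta$. Since $p(x+x')\le p(x)+p(x')$, implication (\ref{eq:closed}) shows that $A$ is closed under addition. As $q$ is prime, $A$ is a subspace. Then $p$ takes only the values $0$ and $1-1/q$, so it vanishes on $A$. That is, $A\subseteq A^\perp$. $\square$

The Lagrangian subspaces that contain no vector $(0,a)$ with $a\ne0$ are exactly the graphs $\{(u,Mu):u\in\F_q^r\}$ of symmetric matrices $M$. So $X_\emptyset$ has $n=O(q^{2r})$ points and at least $q^{r(r+1)/2}=n^{\Omega(\log n)}$ $\gamma$-clusterings with two parts.

\begin{note}\label{note:far}
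Lower bounds pass from $k-1\ge2$ parts to $k$ parts. Add a point $z$ at a common distance greater than $\max(\Lambda,\gamma)\diam X$ from all of $X$. By Lemma \ref{lem:dist}(5), $z$ is a singleton in every $\gamma$-clustering. Adding $\{z\}$ is therefore a bijection between the old $\gamma$-clusterings with $k-1$ parts and the new ones with $k$ parts.
\end{note}

These examples, Proposition \ref{prop:bounded} and Theorem \ref{th:alg} together prove Theorem \ref{th:count}.

\subsection*{Algorithmic Aspects}
By forbidding vectors $(e_i,a)$, where $e_i$ is a standard basis vector, we can impose an arbitrary condition on each row of the symmetric matrix $M$. This encodes a constraint problem with $\Theta(r^2)$ variables in a space of $2^{O(r)}$ points, and leads to part 1 of Theorem \ref{th:hard}. Part 2 combines a hub with a theorem of Rubinstein on communities in graphs. Part 3 adds a covering problem to our first example. All three reductions are given in the appendix.

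\section{Conclusion}\label{sec:conclusion}
\subsection{Relation to other work}
\subsubsection*{Clusterings defined by average distance}
For every $\gamma>1$, the paper \cite{DLS} bounds the number of $(\alpha,\gamma)$-clusterings by a function of $\alpha$, and finds them in polynomial time for fixed $\alpha$. Our results identify when $\alpha$ can be replaced by $k$: above $2$ for the first statement, and above $\sqrt2$ for the second. Balcan, Blum and Vempala \cite{BBV} studied an additive margin for general similarity functions. They also showed that linkage algorithms succeed when each point is closer to every member of its cluster than to every nonmember. Lemma \ref{lem:dist}(1,2) guarantees this once $\gamma>2+\sqrt3$.

Individual preference (IP) stability \cite{Ahmadi} is the same condition as ours, except that a point is left out of its own average. Every $(1/\gamma)$-IP stable clustering is a $\gamma$-clustering, so our algorithms list these as well. Mosenzon and Vakilian \cite{MV} approximate the best margin within a factor $3$ when it exceeds $1000$, in time polynomial in both $n$ and $k$. For fixed $k$, Theorem \ref{th:alg} finds the best margin exactly once it exceeds a fixed constant above $\sqrt2$.

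Aamand et al.\ \cite{Aamand} asked whether the best IP stability admits a polynomial-time approximation scheme. The positive instances in our proof of Theorem \ref{th:hard}(2) keep their margin under that convention. So under ETH no factor below $\sqrt2$ is achievable in polynomial time, even for $k=2$.

\subsubsection*{Communities in graphs}
Quasi-polynomial complexity is familiar from community detection. Arora et al.\ \cite{AGSS} gave a quasi-polynomial algorithm, and Balcan et al.\ \cite{BBBCT} constructed graphs with $n^{\Omega(\log n)}$ communities. Rubinstein \cite{Rub} proved a nearly matching lower bound, building on birthday repetition \cite{AIM}. Theorem \ref{th:hard}(2) rests on his result and borrows his use of auxiliary vertices. The proof of Theorem \ref{th:hard}(1) does not use his result, but shares the idea of writing an assignment in a square array and testing it one row at a time.

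\subsubsection*{Stability and other sources}
A separate line of work assumes that the optimum of an objective function survives perturbations of the metric; see \cite{AMM,RR} and the critique in \cite{BD}. Such an assumption singles out one partition, whereas a space can have many $\gamma$-clusterings.

Some of our tools have well-known precedents. Treating clusters in decreasing order of size is standard for $k$-means \cite{KSS}. Covering a hidden set greedily from a few of its members appears in \cite{BBBCT}. The search in Section \ref{sec:fpt} follows the pattern of learning from counterexamples \cite{Angluin}, with Lemma \ref{lem:witness} in place of the teacher.

\subsection{Future Work and Open Questions}
\begin{enumerate}
\item We have not settled the critical values. Is there a polynomial algorithm for fixed $k$ at $\gamma=\sqrt2$? Is there a fixed-parameter algorithm at $\gamma=2$?
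\item For $\sqrt2<\gamma<2$, the exponent of $n$ in $N_\gamma(n,k)$ lies between $k-1$ and $O(k\log k)$. What is its true order?
\item For which $\gamma$ is the Euclidean problem fixed-parameter tractable in $k$?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{Aamand} A. Aamand, J. Y. Chen, A. Liu, S. Silwal, P. Sukprasert, A. Vakilian and F. Zhang. Constant approximation for individual preference stable clustering. arXiv:2309.16840, 2023.
\bibitem{AIM} S. Aaronson, R. Impagliazzo and D. Moshkovitz. AM with multiple Merlins. CCC, 2014.
\bibitem{Ahmadi} S. Ahmadi, P. Awasthi, S. Khuller, M. Kleindessner, J. Morgenstern, P. Sukprasert and A. Vakilian. Individual preference stability for clustering. ICML, 2022.
\bibitem{AMM} H. Angelidakis, K. Makarychev and Y. Makarychev. Algorithms for stable and perturbation-resilient problems. STOC, 2017.
\bibitem{Angluin} D. Angluin. Queries and concept learning. {\em Machine Learning} 2, 1988.
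\bibitem{AGSS} S. Arora, R. Ge, S. Sachdeva and G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. EC, 2012.
\bibitem{BBV} M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. STOC, 2008.
\bibitem{BBBCT} M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes and S.-H. Teng. Finding endogenously formed communities. SODA, 2013.
\bibitem{BD} S. Ben-David. Computational feasibility of clustering under clusterability assumptions. arXiv:1501.00437, 2015.
\bibitem{DLS} A. Daniely, N. Linial and M. Saks. Clustering is difficult only when it does not matter. arXiv:1205.4891, 2012.
\bibitem{DL} M. Deza and M. Laurent. {\em Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{DF} R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: on completeness for $W[1]$. {\em Theoret. Comput. Sci.} 141, 1995.
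\bibitem{GJS} M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. {\em Theoret. Comput. Sci.} 1, 1976.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? {\em J. Comput. Syst. Sci.} 63, 2001.
\bibitem{KSS} A. Kumar, Y. Sabharwal and S. Sen. Linear-time approximation schemes for clustering problems in any dimensions. {\em J. ACM} 57, 2010.
\bibitem{LM} S.-M. Lee and J. Mitchem. An upper bound for the harmonious chromatic number of a graph. {\em J. Graph Theory} 11, 1987.
\bibitem{MV} R. Mosenzon and A. Vakilian. Scalable algorithms for individual preference stable clustering. arXiv:2403.10365, 2024.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. {\em S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{RR} S. Ravichandran and L. Reyzin. Exact sum-of-radii clustering under any constant stability. arXiv:2611.03547, 2026.
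\bibitem{Rub} A. Rubinstein. Detecting communities is hard, and counting them is even harder. arXiv:1611.08326, 2016.
\end{thebibliography}

\appendix
\section{Deferred proofs}
{\bf Proof.} (of Theorem \ref{th:reps}) The $O(\log n)$ upper bound was proved in Section \ref{sec:basic}.

{\em The case $\gamma>3$.} Let $s_i$ be a medoid of $C_i$. For $x\in C_i$ and $j\ne i$, Lemma \ref{lem:dist}(1) gives
$$d(x,s_i)\le a_i(x)+a_i(s_i)\le2a_i(x)\le\frac2{\gamma-1}d(x,s_j)<d(x,s_j).$$

{\em The case $\gamma<3$.} Fix $p>0$ with $3-3p\ge\gamma(1+2p)$. Divide $n$ points into two equal sides and draw a random graph $G(n,p)$ on them. Within a side, let edges have length $2$ and nonedges length $1$. Between the sides, let edges have length $2-p$ and nonedges length $3-p$. This is a metric, since a triangle that meets both sides contains exactly two crossing pairs.

With probability $1-o(1)$, every vertex is adjacent to at most a $2p$ fraction of each side, and then the sides form a $\gamma$-clustering. Let $s=\lfloor\ln n/(2\ln(1/p))\rfloor$. The probability that some $s$ vertices have no common neighbor is at most $n^s(1-n^{-1/2})^{n-s}=o(1)$. So if there are at most $s$ representatives in all, some point is adjacent to all of them. It is at distance $2$ from those of its own side and $2-p$ from the others, and is misclassified.

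{\em Negative type.} We use Maurey's empirical method \cite{Pisier}. Fix $i$, and translate $\varphi$ so that its mean on $C_i$ is zero. Then $a_i(x)=\|\varphi(x)\|^2+v$, where $v$ is the mean of $\|\varphi\|^2$ on $C_i$. By Lemma \ref{lem:dist}(3), $\|\varphi\|^2\le L_i:=\rho_i/(\gamma-1)$ on $C_i$.

Let $S_i$ consist of $m$ independent uniform points of $C_i$, and let $u$ and $v'$ be the means of $\varphi$ and $\|\varphi\|^2$ on $S_i$. The expectation of $\|u\|^2/L_i+(v'-v)^2/L_i^2$ is at most $2/m$. Fix a sample for which this quantity is at most $2/m$. For every $x\in X$,
$$|\Delta(x,S_i)-a_i(x)|=|v'-v-2\langle\varphi(x),u\rangle|\le\sqrt{2/m}\,\bigl(a_i(x)+2L_i\bigr).$$
Choose such a sample for every cluster. If $x\in C_i$ and $j\ne i$, then by Lemma \ref{lem:dist}(4) the errors for $S_i$ and $S_j$ are each at most $\sqrt{2/m}\,(1+\frac4{\gamma-1})a_j(x)$. Since $a_j(x)-a_i(x)\ge(1-1/\gamma)a_j(x)$, a sufficiently large $m=m(\gamma)$ gives representatives. Trying all $n^{km}$ choices lists the clusterings. $\square$

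\bigskip\noindent
{\bf Proof.} (of Theorem \ref{th:hard}, part 1) By Note \ref{note:far} we may take $k=2$. Under ETH, $3$-colorability of $m$-vertex graphs of maximum degree $4$ cannot be decided in time $2^{o(m)}$. This is the standard consequence of the sparsification lemma \cite{IPZ} and the linear-size reductions of \cite{GJS}. Let $G$ be such a graph, with $m$ large, and put $s=\lceil\sqrt m\rceil$ and $r=17s+17$.

We first partition the vertices into independent classes $P_1,\ldots,P_r$, possibly empty, with at most one edge between any two classes. Such a partition is called a harmonious coloring; see \cite{LM}. Place the vertices one at a time. When placing $v$, avoid
\begin{itemize}
\item the at most $s$ classes that already have $s$ vertices,
\item the at most $16$ classes that contain a vertex within distance $2$ of $v$,
\item the at most $16s$ classes already joined by an edge to the class of a placed neighbor of $v$.
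\end{itemize}
Some class remains available. The placed neighbors of $v$ lie in distinct classes, so the required properties are preserved.

Let six elements of $\F_q$ name the six ordered pairs of distinct colors. Suppose that $i<j$ and an edge joins $P_i$ to $P_j$. We read the entry $M_{ij}=M_{ji}$ of a symmetric matrix as the colors of the endpoints in $P_i$ and $P_j$, in this order. Call $a\in\F_q^r$ a {\em valid $i$-th row} if its entries that correspond to edges are all names, and they assign at most one color to each vertex of $P_i$. Then $G$ is $3$-colorable exactly when some symmetric matrix has all its rows valid.

Let $F$ consist of the vectors $(0,a)$ with $a\ne0$, and the vectors $(e_i,a)$ in which $a$ is not a valid $i$-th row. By Proposition \ref{prop:lagr}, $X_F$ has a $\gamma$-clustering with two parts exactly when $G$ is $3$-colorable. The space has $n=2^{O(\sqrt m)}$ points and is built in time $2^{O(\sqrt m)}$. So an $n^{o(\log n)}$ algorithm would decide $3$-colorability in time $2^{o(m)}$. $\square$

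\bigskip\noindent
In the two remaining reductions, $\delta$ is a sufficiently small constant, and Lemma \ref{lem:cloud} is used with margin $\gamma_0$.

\bigskip\noindent
{\bf Proof.} (of Theorem \ref{th:hard}, part 2) Again we may take $k=2$, choosing the distance in Note \ref{note:far} large enough for both margins. Consider a graph in which loops are allowed. A nonempty vertex set $S$ is an {\em $(a,b)$-community} if every member has at least $a|S|$ neighbors in $S$ and every nonmember has at most $b|S|$. Rubinstein \cite[Theorem 1.2]{Rub} proved the following for some $\tau=\tau(m)=o(1)$. Under ETH, it takes time $m^{(\log m)^{1-o(1)}}$ to distinguish $m$-vertex graphs that have a $(1,\tau)$-community from those that have no $(b+\tau,b)$-community for any $b\in[0,1]$.

Fix a rational $\beta$ with $\gamma_1<\beta<2/\gamma_1$, and then $\delta$. Put $t=\lceil2/\delta\rceil$ and $\ell=\lceil t/\delta\rceil$. Let $G$ be a graph on a vertex set $V$, large enough that $\tau\le\delta$. Our space has three kinds of points.
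\begin{itemize}
\item The set $V\times[\ell]$. Distinct points $(v,i),(v',i')$ are at distance $1$ if $v$ is adjacent to $v'$, and at distance $2$ otherwise.
\item For each $t$-element set $I\subseteq[\ell]$, a group of $t+1$ {\em guards}. Each is at distance $\beta$ from $V\times I$ and from all other guards, and at distance $2$ from the rest of $V\times[\ell]$.
\item A hub $O$, at distance $\beta$ from all of the above.
\end{itemize}
The space has $O(m)$ points.

Let $S$ be a $(1,\tau)$-community, let $A=S\times[\ell]$, and let $B$ be its complement. Points of $A$ have $\Delta(\cdot,A)\le1$, and points outside $A\cup O$ have $\Delta(\cdot,A)\ge2-\delta$. For all these points $\Delta(\cdot,B)$ is within $\delta$ of $\beta$. So $\{A,B\}$ is a $\gamma_1$-clustering.

Conversely, let $\{A,B\}$ be a $\gamma_0$-clustering, where $O\subseteq B$ by Lemma \ref{lem:cloud}. By (\ref{eq:hub}),
$$\Delta(x,A)\le\frac{\beta+\delta}{\gamma_0}<\beta-2\delta\quad(x\in A),\qquad\Delta(y,A)\ge\gamma_0(\beta-\delta)>\beta\quad(y\notin A\cup O).$$
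If $|A|\le t$, choose $I$ containing all second coordinates that occur in $A$. Some guard for $I$ is outside $A$, and is at average distance exactly $\beta$ from $A$, which is impossible. So $|A|>t$. A guard in $A$ would now have average distance at least $\beta(1-1/t)\ge\beta-\delta$ from $A$, so $A$ contains no guard.

Let $p(v)$ be the fraction of points $(v',i')\in A$ with $v'$ adjacent to $v$. If $(v,i)\notin A$, its average distance from $A$ is $2-p(v)$, so $p(v)<2-\beta$. If $(v,i)\in A$, this average is at least $2-p(v)-\delta$, so $p(v)>2-\beta+\delta$. Therefore $A=S\times[\ell]$, where $S$ is a $(2-\beta+\delta,\,2-\beta)$-community. $\square$

\bigskip\noindent
{\bf Proof.} (of Theorem \ref{th:hard}, part 3) PERFECT CODE asks whether the vertex set of a graph can be partitioned into $\ell$ closed neighborhoods $N[v]$. It is $W[1]$-hard with parameter $\ell$ \cite{DF}. Add $\ell$ new elements $1,\ldots,\ell$, and let $\mathcal S$ consist of all sets $N[v]\cup\{i\}$. The instance is positive exactly when some subfamily of $\mathcal S$ covers each element once, and any such subfamily has $\ell$ members. Put $k=\ell+1$. Replace each element by $\lfloor k\gamma_0/(\gamma_0-1)\rfloor+1$ copies that belong to the same sets, and call the resulting ground set $E$.

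The space consists of $E$, a cloud $T_S$ for each $S\in\mathcal S$, and a hub $O$. The clouds $T_S$ have a common size, which is at least $2|E|/\delta$ and large enough for Lemma \ref{lem:cloud}. Set $d(T_S,O)=1$, and $d(e,T_S)=1$ for $e\in S$. All remaining distances, other than those inside a cloud, equal $2$. The construction takes polynomial time. By Lemma \ref{lem:perturb}, adding points of $E$ to a nonempty union of clouds $T_S$ changes every average distance by at most $\delta$.

Given an exact cover, take the part $T_S\cup S$ for each of its members, and one more part for the rest of the space. Points in $O$ or in a chosen cloud are at average distance at most $2\delta$ from their own part and at least $1$ from the others. All other points are at average distance at most $1+\delta$ from their own part and at least $2-\delta$ from the others. This is a $\gamma_1$-clustering with $k$ parts.

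Conversely, consider a $\gamma_0$-clustering with $k$ parts. It splits neither $O$ nor any $T_S$. Let $B$ be the part that contains $O$. We make three observations.
\begin{itemize}
\item No $e\in E$ lies in $B$, since $\Delta(e,B)\ge2-\delta>2/\gamma_0$.
\item A part $C\ne B$ contains at most one cloud $T_S$. Otherwise, a point $x$ of such a cloud has $\Delta(x,C)\ge1-\delta$ and $\Delta(x,B)\le1+\delta$.
\item A part that consists of $p$ points of $E$ satisfies $2(1-1/p)\le2/\gamma_0$, so $p\le\gamma_0/(\gamma_0-1)$.
\end{itemize}
Hence every original element has a copy $e$ in a part $C\ne B$ with exactly one cloud $T_S$. Since $\Delta(e,C)\le2/\gamma_0<2-\delta$, we have $e\in S$. If another part $C'\ne B$ contains $T_{S'}$, then $\Delta(e,C')\ge\gamma_0(1-\delta)>1+\delta$, so $e\notin S'$. The sets whose clouds lie outside $B$ therefore form an exact cover. $\square$

\end{document}
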